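# Global Convergence of NG+ for Piecewise Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the global convergence theorem of Yang et al. for the matrix-product natural gradient method NG+ is extended from smooth to piecewise smooth losses, such as those of ReLU networks. Convexity, definability and bounded iterates are not assumed, and the curvature matrix may be built from the current mini-batch. For bounded noise, almost sure convergence to stationarity is established for all step sizes $k^{-\beta}$ with $\beta\in(1/2,1]$, provided that the refresh period grows like $k^{\vartheta}$ with $\vartheta>1-\beta$. An $\epsilon$-stationary point is found in $\epsilon^{-4-o(1)}$ iterations. This is the exponent of the smooth case, whatever the dimension and the number of pieces. A counterexample shows that, for every fixed refresh period, NG+ can diverge on a convex piecewise linear loss.

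## 1 Introduction

Stochastic gradient methods are well understood for losses with a Lipschitz gradient. Under the Robbins–Monro conditions, the gradient tends to zero almost surely even if the iterates are unbounded [2]. The complexity of SGD is of order $\epsilon^{-4}$ [3, 4], and coercivity conditions permit larger step sizes [5, 6]. Yang, Xu, Cui, Wen and Xu [1] proposed NG+, which preconditions the gradient by a generalized Fisher information matrix (GFIM) and reuses that matrix for several steps. Their main convergence result [1, Theorem 2] also requires a Lipschitz gradient. It therefore excludes the ReLU networks in their experiments.

Much less is known for nonsmooth losses. The complexity $\epsilon^{-4}$ holds under weak convexity [7], which ReLU networks generally lack. For definable losses, SGD [8, 9] and Adam-type methods [10] have stationary accumulation points, but these results assume bounded iterates and give no rate. Rates for general Lipschitz losses are obtained by replacing SGD with specially randomized methods [11, 12].

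In this paper, we analyze the unmodified NG+ update when the loss is a continuous selection of finitely many smooth functions. The usual descent inequality can fail by an amount of order $\alpha$ at every step of size $\alpha$. We show that, with a fixed preconditioner, the total failure over $q$ steps is only of order $\alpha q^{\nu}$, for any $\nu>0$. This gives global convergence without bounded iterates, together with the smooth complexity exponent. To our knowledge, both conclusions are new even for SGD. We also show that the multi-step strategy, introduced in [1] to save computation, is needed for convergence.

## 2 NG+ for Piecewise Smooth Losses

The problem is
$$\min_{\Theta\in\mathbb R^{m\times n}}\ \Psi(\Theta)=\frac1N\sum_{i=1}^N\psi_i(\Theta).$$
We take $m\le n$, and $\|\cdot\|$ denotes the Frobenius or Euclidean norm.

### 2.1 Algorithmic Framework

The iterations are divided into consecutive deterministic *blocks*, and $\mathcal T_k$ is the length of the block containing $k$. Let $\mathcal G_{i,k}$ be the computed gradient of $\psi_i$ at $\Theta_k$. At the first iteration of a block, NG+ chooses a sample set $S_k$ and a damping value $\lambda_k$, and forms
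$$L_k=\frac1{|S_k|}\sum_{i\in S_k}\mathcal G_{i,k}\mathcal G_{i,k}^\top,\qquad P_k=(\lambda_kI+L_k)^{-1}.$$
These are kept until the block ends. With $\mathbf G_k$ the gradient of a mini-batch $B_k$, the update is
$$\Theta_{k+1}=\Theta_k-\alpha_kP_k\mathbf G_k. \tag{1}$$
Our convergence proofs use only that $P_k$ is self-adjoint, has eigenvalues bounded above and away from zero, and is constant on each block. They therefore also cover layerwise preconditioners, and SGD with $P_k=I$ and $\mathcal T_k=\infty$.

### 2.2 Piecewise Smoothness and Stationarity

A continuous function $\Psi$ is a *continuous selection* of $C^1$ functions $f_1,\dots,f_K$ if $\Psi(\Theta)\in\{f_1(\Theta),\dots,f_K(\Theta)\}$ for every $\Theta$. The piece $f_i$ is *active* at $\Theta$ if $f_i(\Theta)=\Psi(\Theta)$. We fix a map $\mathcal D$ with
$$\emptyset\ne\mathcal D(\Theta)\subseteq\operatorname{conv}\{\nabla f_i(\Theta): f_i\text{ is active at }\Theta\}.$$
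Admissible choices include the Clarke subdifferential [16, Chapter 4] and the output of back propagation [9]. We will use the fact that a continuous selection of $\Lambda$-Lipschitz functions on a convex set is $\Lambda$-Lipschitz [16, Section 4.1].

Stationarity is measured by
$$\Gamma(\Theta)=\inf\Big\{\varrho>0:\ \operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|\Theta'-\Theta\|\le\varrho}\mathcal D(\Theta')\Big)\le\varrho\Big\}.$$
This function is $1$-Lipschitz, directly from the definition. When $\mathcal D$ is the Clarke subdifferential, $\Gamma$ is the Goldstein modulus [15], and its zeros are the Clarke stationary points. When $K=1$ and $\nabla\Psi$ is $L_\Psi$-Lipschitz,
$$\Gamma(\Theta)\le\|\nabla\Psi(\Theta)\|\le(1+L_\Psi)\Gamma(\Theta).$$
Thus $\Gamma(\Theta_k)\to0$ is exactly the conclusion of [1, Theorem 2] in the smooth case.

### 2.3 Comparisons with Related Works

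The closest asymptotic results are [8, 9, 10]. They pass to a differential inclusion and need both bounded iterates and a Sard-type property. We need neither. The method of [12] reaches Goldstein modulus $\epsilon$ in $O(\epsilon^{-4})$ iterations for general Lipschitz losses, but it uses clipping and randomized gradient evaluation points.

The closest quantitative results for the plain subgradient method are [13, 14]. As we recall them, they treat the deterministic method on stratified functions, with exponents that depend on the function or its stratification. Our exponent is universal.

Three ideas in the proof come from elsewhere. Testing a trajectory against a field tangent to a family of subspaces, uniformly in their angles, follows Kirchheim, Kopecká and Müller [17]. Lifting the field one coordinate at a time is a device of Lipschitz stratification theory [18, 19]. The bisection estimate is Young's argument [20].

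## 3 Theoretical Analysis

### 3.1 Global Convergence

Let $(\mathcal F_k)$ be a filtration such that $\Theta_k$ is $\mathcal F_k$-measurable and $\mathbf G_k$ is $\mathcal F_{k+1}$-measurable. The initial point is deterministic.

**Assumption 1.**

1. $\Psi\ge\Psi^*$ is a continuous selection of $f_1,\dots,f_K$. Each $\nabla f_i$ is $L_\Psi$-Lipschitz, and $\|\nabla f_i-\nabla f_j\|\le J$ everywhere.
2. There are $h_1,h_2>0$ with $h_1I\preceq\lambda_kI+L_k\preceq h_2I$ for all $k$.
3. $\bar G_k:=\mathbb E[\mathbf G_k\mid\mathcal F_k]\in\mathcal D(\Theta_k)$ and $\mathbb E[\|\mathbf G_k-\bar G_k\|^2\mid\mathcal F_k]\le\sigma^2$.

We set $\gamma_0=1$ if $\|\mathbf G_k-\bar G_k\|\le\sigma$ almost surely for all $k$, and $\gamma_0=1/2$ otherwise.

For $K=1$, this is Assumption 1 of [1] with $\sigma_k\equiv\sigma$. No independence between $L_k$ and $\mathbf G_k$ is required. In particular, the practical choice $S_k=B_k$ is allowed. The proof in [1] does not cover that choice, because it takes the inverse GFIM out of a conditional expectation.

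As an example, consider a feedforward ReLU network of any depth with the cross-entropy loss, as a function of one weight matrix. Each activation pattern gives a piece with a bounded Lipschitz gradient. Assumption 1 then holds with $\gamma_0=1$ whenever the damping stays in a compact subset of $(0,\infty)$.

If all layers are trained, the assumption holds after multiplying the sample losses by a smooth cutoff equal to one on a large ball. The next theorem then applies on the event that the iterates are bounded.

**Theorem 2.** *Let Assumption 1 hold, and let $\alpha_k>0$ be deterministic and nonincreasing. Suppose that, for some $\gamma\in(0,\gamma_0)$,*
$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k\Big(\alpha_k+\frac1{\mathcal T_k}\Big)^{\gamma}<\infty. \tag{2}$$
*Then, almost surely, $\Psi(\Theta_k)$ converges to a finite limit and*
$$\lim_{k\to\infty}\Gamma(\Theta_k)=0 .$$

Take $\alpha_k\asymp k^{-\beta}$ and $\mathcal T_k\gtrsim k^{\vartheta}$. For bounded noise, (2) holds when $\beta\in(1/2,1]$ and $\vartheta>1-\beta$. For instance, refreshing the GFIM at the perfect squares works for every such $\beta$. With finite variance only, (2) holds when $\beta\in(2/3,1]$ and $\vartheta>2(1-\beta)$.

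The same argument gives a complexity bound.

**Theorem 3.** *Let Assumption 1 hold and let $\gamma\in(0,\gamma_0)$. There are $C,\bar\alpha>0$, depending only on $K,\gamma,L_\Psi,J,h_1,h_2,\sigma$, such that all deterministic nonincreasing step sizes in $(0,\bar\alpha]$ satisfy*
$$\sum_{k<\hat T}\alpha_k\,\mathbb E\,\Gamma(\Theta_k)^2\le C\Big(\Psi(\Theta_0)-\Psi^*+\alpha_0^\gamma+\sum_{k<\hat T}\alpha_k\Big(\alpha_k+\frac1{\mathcal T_k}\Big)^{\gamma}\Big).$$
*In particular, $\alpha_k\equiv\bar\alpha\hat T^{-1/2}$ and $\mathcal T_k\ge\hat T^{1/2}$ give*
$$\frac1{\hat T}\sum_{k<\hat T}\mathbb E\,\Gamma(\Theta_k)^2=O(\hat T^{-\gamma/2}).$$

For bounded noise and every $\gamma<1$, a uniformly chosen iterate therefore has $\mathbb E\,\Gamma^2\le\epsilon^2$ after $O(\epsilon^{-4/\gamma})$ iterations. The exponent $4$ cannot be lowered for SGD even on smooth losses [4].

The faster rate $\hat T^{-\beta}$ stated in [1, Theorem 3] comes from dropping a sum involving $\alpha_k^{-1}-\alpha_{k-1}^{-1}$. When that sum is kept, the proof there gives $\hat T^{\beta-1}$.

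### 3.2 Necessity of a Growing Refresh Period

Condition (2) excludes a constant period. This restriction cannot be removed, even when the GFIM is computed exactly.

**Theorem 4.** *For every integer $\mathcal T\ge1$, there is a problem with two convex piecewise linear sample losses and a coercive $\Psi$ with the following property. Run NG+ with the full-batch GFIM, $\lambda_k\equiv1/2$, $|B_k|=1$ and $\mathcal T_k\equiv\mathcal T$. Then Assumption 1 holds with $K=4$ and bounded noise. Nevertheless, for every initial point and all nonincreasing step sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, almost surely*
$$\Psi(\Theta_k)\to\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\Gamma(\Theta_k)>0 .$$

All proofs are given in the Appendix.

## 4 Conclusion

In this paper, global convergence of NG+ is proved for piecewise smooth losses, with the complexity exponent of the smooth case up to an arbitrarily small loss. A fixed refresh period is shown to be insufficient.

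Two limitations remain. First, the constants are independent of the dimension but grow extremely fast with $K$, so Theorem 3 determines an exponent and not a practical iteration count. Second, the endpoint $\gamma=\gamma_0$ is not reached. When $K=1$ and the GFIM is independent of the current batch, the schedule conditions of [1] remain weaker than (2).

## Appendix A. A Descent Inequality for Affine Pieces

We begin with two deterministic lemmas. Their constants do not depend on the angles between the pieces. This uniformity will allow us to linearize curved pieces at an arbitrary point.

An affine function $h$ is *normalized* if $\|\nabla h\|=1$.

**Lemma 5.** *For all $d,K$, there is $C=C(d,K)$ such that every set $\mathcal H$ of at most $K$ normalized affine functions on $\mathbb R^d$ is contained in a set $\widehat{\mathcal H}$ of at most $C$ such functions with the following property.*

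*Let $\theta,r\in(0,1]$, $\|\zeta\|\le1$ and $Z\subseteq\mathbb R^d$. Suppose that each $h\in\widehat{\mathcal H}$ satisfies $|\langle\nabla h,\zeta\rangle|\le\theta$ or $\inf_Z|h|\ge r$. Then there is a $(C/r)$-Lipschitz map $X:Z\to\mathbb R^d$ with*
$$\|X(z)-\zeta\|\le C\theta,\qquad |\langle\nabla h,X(z)\rangle|\le\frac Cr|h(z)|\qquad(z\in Z,\ h\in\mathcal H). \tag{3}$$

Note that the second inequality in (3) is unchanged when $h$ is multiplied by a constant.

*Proof.* We use induction on $d$, for all $K$ at once. If $d=0$ or $\mathcal H$ is empty, take $X=\zeta$.

Otherwise, there is a unit vector $e$ with $|\langle\nabla h,e\rangle|\ge c$ for all $h\in\mathcal H$, where $c=c(d,K)\in(0,1]$. This holds because $K$ sufficiently thin slabs through the origin cannot cover the unit sphere. Use orthonormal coordinates $z=(z',u)$ with last axis $e$, and write $\zeta=(\zeta',\zeta_d)$. Each $h\in\mathcal H$ has the form
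$$h(z)=\kappa_h\,(u-a_h(z')),\qquad c\le|\kappa_h|\le1,\qquad\|\nabla a_h\|\le1/c,$$
with $a_h$ affine.

Let $\mathcal H'$ consist of the normalizations of the nonconstant differences $a_h-a_{\tilde h}$. The induction hypothesis gives a set $\widehat{\mathcal H'}$ and a constant $C'$. Put $\widehat{\mathcal H}=\mathcal H\cup\widehat{\mathcal H'}$, viewing functions of $z'$ as functions of $z$.

Given $\theta,r,\zeta,Z$, let $X'$ be the field supplied for $\zeta'$ and the projection of $Z$. Set $b_h=\langle\nabla a_h,X'\rangle$. Then
$$|b_h-b_{\tilde h}|\le\frac{C'}r|a_h-a_{\tilde h}|,\qquad |b_h|\le\frac{1+C'}c .$$
The first bound is trivial when $a_h-a_{\tilde h}$ is constant.

Let $A=1+(1+C')/c$, and let $I_h(z)$ be the closed interval with center $b_h(z')$ and radius $(A/r)|u-a_h(z')|$. By the first bound these intervals intersect pairwise, so they have a common point. Define $X_d(z)$ as the point of $\bigcap_hI_h(z)$ nearest to $\zeta_d$, and let $X=(X',X_d)$.

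The function $X_d$ is obtained from $\zeta_d$ and the interval endpoints by maxima and minima. Hence $X$ is $O(1/r)$-Lipschitz. Moreover,
$$|\langle\nabla h,X\rangle|=|\kappa_h|\,|X_d-b_h|\le(A/r)|h| .$$

Finally, $|X_d-\zeta_d|=\max_h\operatorname{dist}(\zeta_d,I_h)$. If $\inf_Z|h|\ge r$, then $I_h$ has radius at least $A$ and contains $\zeta_d$. Otherwise $|\zeta_d-\langle\nabla a_h,\zeta'\rangle|\le\theta/c$, so $|\zeta_d-b_h|\le(1+C')\theta/c$. This proves (3). ∎

**Lemma 6.** *For all $K$ and $\nu\in(0,1)$, there is $C=C(K,\nu)$ with the following property. Let $\ell_1,\dots,\ell_K$ be affine functions on a Euclidean space. Let $\alpha,\delta>0$, $\alpha_k\in[\alpha/2,\alpha]$ and $t_k=\sum_{i<k}\alpha_i$. Suppose that vectors $x_k,w_k$ and numbers $F_k$, $0\le k\le q$, satisfy:*

*(i) $x_{k+1}-x_k=-\alpha_kg_k+w_{k+1}-w_k$, where $g_k\in\operatorname{conv}\{\nabla\ell_i:|\ell_i(x_k)-F_k|\le\delta\}$;*

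*(ii) $|F_{k+1}-F_k|+\|x_{k+1}-x_k\|^2/\alpha_k\le\delta$;*

*(iii) $\|w_b-w_a\|^2\le\delta(t_b-t_a)$ for all $a<b$.*

*Then*
$$F_q-F_0+\frac{\|x_q-x_0\|^2}{2t_q}\le C\delta q^\nu .$$

*Proof.* Constants in this proof depend only on $K$ and $\nu$. By (i) and (iii), the component of $x_q-x_0$ orthogonal to all the $\nabla\ell_i$ contributes at most $\delta/2$. After projecting onto their span, we may assume that the dimension is at most $K$.

**Step 1: Normalization.** For $a<b$, put
$$E(a,b)=F_b-F_a+\frac{\|x_b-x_a\|^2}{2(t_b-t_a)},\qquad \Lambda=\max_{a<b}E(a,b)\Big(\frac{\alpha}{t_b-t_a}\Big)^\nu .$$
It suffices to prove $\Lambda\le C\delta$. Suppose that $\Lambda\ge2\delta$, and set $\iota=2\delta/\Lambda$. We derive a contradiction when $\iota$ is below a threshold depending only on $K$ and $\nu$.

Restrict to a maximizing interval and relabel it $[0,q]$. Translate so that $t_0=0$, $x_0=0$ and $F_0=0$. Let $\tau=t_q$ and
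$$H=F_q+\|x_q\|^2/\tau\ \ge\ E(0,q)=\Lambda(\tau/\alpha)^\nu .$$
Divide times and step sizes by $\tau$, function values and $\delta$ by $H$, and the vectors $x_k,w_k$ by $\sqrt{\tau H}$. Conditions (i)–(iii) are preserved. In the new units, $t_q=1$, $E(0,q)>0$, and
$$F_q+\|x_q\|^2=1,\qquad E(a,b)\le(t_b-t_a)^\nu,\qquad\delta\le\iota\,(t_b-t_a)^\nu\quad(a<b). \tag{4}$$
The last inequality uses $\alpha\le2(t_b-t_a)$.

It follows that $\|x_q\|^2<2$ and $F_q>-1$. The bounds on $E(0,k)$ and $E(k,q)$ then give $-2\le F_k\le1$. Hence
$$\|x_b-x_a\|^2\le2(t_b-t_a)\big((t_b-t_a)^\nu+F_a-F_b\big)\le8(t_b-t_a). \tag{5}$$
In particular, the points $z_k=(x_k,F_k)$ form a set of diameter less than $5$.

Define $\Phi_k=F_k+2\langle x_q,x_k\rangle-\|x_q\|^2t_k$, so that $\Phi_q-\Phi_0=1$. Completing the square in two ways gives
$$\Phi_b-\Phi_a\le F_b-F_a+\frac{\|x_b-x_a\|^2}{t_b-t_a},\qquad \Phi_b-\Phi_a\le E(a,b)+\|x_q\|^2(t_b-t_a)\le3(t_b-t_a)^\nu. \tag{6}$$
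By (ii), one step raises $\Phi$ by at most $\iota$. Thus $q\ge1/\iota$ and $\alpha_k\le2/q\le2\iota$.

**Step 2: Subdivision.** We claim that for each $\omega\in(0,1)$ there is a number $N(\omega)$ such that the following holds when $\iota$ is small enough in terms of $\omega$. Every index interval splits into at most $N(\omega)$ consecutive intervals $[u,v]$ with
$$(t_v-t_u)^\nu\le\omega,\qquad\operatorname{diam}\{z_u,\dots,z_v\}\le\omega. \tag{7}$$

Choose $\tau_0$ with $\tau_0^\nu\le\omega/8$ and $\sqrt{8\tau_0}\le\omega/2$, and let $\iota\le\min(\tau_0/4,\omega/8)$. First cut into $O(1/\tau_0)$ intervals of duration at most $\tau_0$. On each of them, $x$ moves by at most $\omega/2$, and $F$ never exceeds an earlier value by more than $\omega/8$.

Cut again whenever $F$ has fallen by at least $\omega/4$ since the previous cut. Each interval receives at most $12/\omega$ new cuts. Between cuts, the oscillation of $F$ is at most $\omega/8+\omega/4+\iota\le\omega/2$. This proves the claim.

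**Step 3: An approximate energy identity.** Let $\mathcal H$ consist of the normalizations of the functions $(x,F)\mapsto\ell_i(x)-F$. Take $\widehat{\mathcal H}$ from Lemma 5. Let $\theta,r\in(0,1)$, and suppose that on an interval $[a,b]$ each $h\in\widehat{\mathcal H}$ satisfies
$$\min_{a\le k\le b}|h(z_k)|\ge2r\qquad\text{or}\qquad\max(|h(z_a)|,|h(z_b)|)\le\theta .$$
We show that, for $\omega\le r$ and $\iota$ as in Step 2,
$$\Big|\,\|x_b-x_a\|^2+(F_b-F_a)(t_b-t_a)\Big|\le C\Big(\frac\omega r+N(\omega)\theta+\sqrt\iota\Big). \tag{8}$$

Apply Lemma 5 to $\zeta=(\xi,\eta)=(z_b-z_a)/5$ and the closed $r$-neighborhood $Z$ of $\{z_a,\dots,z_b\}$. Split $[a,b]$ as in Step 2. On one part $[u,v]$, put $\Delta=t_v-t_u$ and
$$(\xi_k,\eta_k)=X(x_k,F_u),\qquad u\le k\le v .$$
These values are defined because $|F_k-F_u|\le\omega\le r$.

If $|\ell_i(x_k)-F_k|\le\delta$, then (3) gives
$$|\langle\nabla\ell_i,\xi_k\rangle-\eta_k|\le\frac Cr|\ell_i(x_k)-F_u|\le\frac{2C\omega}r .$$
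By convexity the same bound holds for $g_k$. Also $|\eta_k-\eta|\le C\theta$. With $y_k=x_k-w_k$, we have $y_{k+1}-y_k=-\alpha_kg_k$, and hence
$$\Big|\sum_{k=u}^{v-1}\langle\xi_k,y_{k+1}-y_k\rangle+\eta\Delta\Big|\le C\Big(\theta+\frac\omega r\Big)\Delta. \tag{9}$$

We now coarsen this sum. Let $\mathcal P_0=\{[u,v]\}$. Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by halving, as evenly as possible, every interval with more than one step. For $j^*=\lceil\log_2(v-u)\rceil$, the partition $\mathcal P_{j^*}$ consists of single steps. For $j\le j^*$, there are at most $2^j$ intervals in $\mathcal P_j$. Each has at most $2^{1-j}(v-u)$ steps, and so has duration at most $\Delta_j=2^{2-j}\Delta$.

Put $\Sigma_j=\sum_{[k,l]\in\mathcal P_j}\langle\xi_k,y_l-y_k\rangle$. Splitting $[k,l]$ at $i$ changes this sum by $\langle\xi_i-\xi_k,y_l-y_i\rangle$. Since $\|\xi_i-\xi_k\|\le(C/r)\|x_i-x_k\|$,
$$|\Sigma_j-\Sigma_{j-1}|\le\frac Cr\sum_{[k,l]\in\mathcal P_j}\big(\|x_l-x_k\|^2+\|w_l-w_k\|^2\big).$$
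By (5), (iii) and (4),
$$\|x_l-x_k\|^2\le2\Delta_j(\Delta_j^\nu+F_k-F_l),\qquad\|w_l-w_k\|^2\le\Delta_j^{1+\nu}.$$
The differences $F_k-F_l$ telescope to $F_u-F_v\le\omega$. Using $\Delta^\nu\le\omega$, we obtain
$$|\Sigma_j-\Sigma_{j-1}|\le\frac Cr\big(2^j\Delta_j^{1+\nu}+\Delta_j\omega\big)\le\frac Cr\,2^{-j\nu}\omega\Delta .$$
Summation over $j$ gives $|\Sigma_{j^*}-\Sigma_0|\le C\omega\Delta/r$.

The sum in (9) is $\Sigma_{j^*}$, and $|\Sigma_0-\langle\xi,y_v-y_u\rangle|\le C\theta$. Adding over all parts yields
$$|\langle\xi,y_b-y_a\rangle+\eta(t_b-t_a)|\le C\big(\omega/r+N(\omega)\theta\big).$$
Replacing $y$ by $x$ costs at most $\sqrt\iota$. This proves (8).

**Step 4: Induction over the hyperplanes.** We prove the following statement for every $j\ge0$.

> $(\mathrm S_j)$ For all $\varepsilon,r\in(0,1)$, the following holds when $\iota$ is small enough in terms of $j,\varepsilon,r,K,\nu$. If all but at most $j$ members of $\widehat{\mathcal H}$ satisfy $|h(z_k)|\ge2r$ throughout $[a,b]$, then $\Phi_b-\Phi_a\le\varepsilon$.

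Choose $\omega\le r$, then $\theta\le r$, and then a bound on $\iota$, so that the right side of (8) is at most $(\varepsilon/2)(\varepsilon/6)^{1/\nu}$. Call $k\in[a,b]$ *central* if $|h(z_k)|\le\theta$ for each of the at most $j$ exceptional functions $h$.

Between the first and the last central index, $\Phi$ rises by at most $\varepsilon/2$. If the duration is at most $(\varepsilon/6)^{1/\nu}$, this follows from the second bound in (6). Otherwise it follows from (8) and the first bound in (6). When there are no exceptional functions, every index is central. This proves $(\mathrm S_0)$.

Let $j\ge1$. The rest of $[a,b]$ consists of at most two single steps and at most two intervals without central indices. The single steps contribute at most $2\iota$, which we may take to be at most $\varepsilon/4$.

Split each of the two intervals by Step 2 into at most $N(\theta/2)$ parts of diameter at most $\theta/2$. At the first point of a part, some exceptional $h$ satisfies $|h|>\theta$. Hence $|h|\ge\theta/2$ throughout that part. Therefore $(\mathrm S_{j-1})$ applies to it, with $\theta/4$ in place of $r$ and $\varepsilon/(8N(\theta/2))$ in place of $\varepsilon$. These parts contribute at most $\varepsilon/4$ in total, which proves $(\mathrm S_j)$.

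Finally, apply $(\mathrm S_j)$ to $[0,q]$, with $\varepsilon=r=1/2$ and $j$ equal to the bound on $|\widehat{\mathcal H}|$. For small $\iota$ this contradicts $\Phi_q-\Phi_0=1$. ∎

## Appendix B. Proof of Theorem 2

Set $\nu=(\gamma_0-\gamma)/3$. From now on, constants depend only on the quantities listed in Theorem 3.

A *window* is a set $I=\{s,\dots,s+q-1\}$ inside one block such that, with $\alpha=\alpha_s\le1$, we have $\alpha_k\ge\alpha/2$ on $I$ and $q\le\alpha^{\nu-1}$. For $s\le k\le s+q$, define
$$t_k=\sum_{i=s}^{k-1}\alpha_i,\qquad M_k=\sum_{i=s}^{k-1}\alpha_i(\mathbf G_i-\bar G_i),\qquad\tau=t_{s+q},\qquad\rho=\max_k\|\Theta_k-\Theta_s\| .$$
Then $\tau\le\tau q^\nu\le\alpha^{\nu^2}\le1$.

We write $M=M'+M''$ and define a noise level $e$ as follows.

- If $\gamma_0=1$, let $M'=M$, $M''=0$ and $e=\alpha+\max_{a<b}\|M_b-M_a\|^2/(t_b-t_a)$.
- If $\gamma_0=1/2$, let $M'=0$, $M''=M$ and $e=\alpha+\max_k(\|M_k\|+\|M_k\|^2/\tau)$.

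In both cases,
$$\alpha\le e,\qquad\|M_k''\|\le e,\qquad\|M_b'-M_a'\|^2\le e(t_b-t_a),\qquad\|M_k\|^2\le\tau e. \tag{10}$$

For Euclidean martingale differences with $\|d_i\|\le c_i$, Pinelis' inequality [21] states that $\mathbb P(\|\sum d_i\|\ge y)\le2\exp(-y^2/(2\sum c_i^2))$. In the first case, a union bound over the pairs $a<b$ therefore gives $\mathbb E\,e\le C\alpha\log(2q)$. In the second case, Doob's inequality gives $\mathbb E\max_k\|M_k\|^2\le4\sigma^2\alpha\tau$, so $\mathbb E\,e\le C\alpha\sqrt q$. In either case,
$$\mathbb E[q^\nu e]\le C\alpha q^{1-\gamma-\nu}. \tag{11}$$

The next lemma holds pathwise. This is why the preconditioner may depend on the current batch.

**Lemma 7.** *There are $\bar\alpha,c,C>0$ such that every window with $\alpha\le\bar\alpha$ satisfies*
$$\Psi(\Theta_{s+q})-\Psi(\Theta_s)+c\Big(\frac{\rho^2}\tau+\tau\max_{k\in I}\Gamma(\Theta_k)^2\Big)\le Cq^\nu e. \tag{12}$$

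*Proof.* Let $P$ be the preconditioner on $I$, and write $\Delta\Psi=\Psi(\Theta_{s+q})-\Psi(\Theta_s)$. By (1),
$$\frac1\tau\sum_{k\in I}\alpha_k\bar G_k=-\frac1\tau\big(P^{-1}(\Theta_{s+q}-\Theta_s)+M_{s+q}\big).$$
This convex combination has norm at most $h_2\rho/\tau+\sqrt{e/\tau}$. All iterates in the window are within $2\rho$ of each other, so $\tau\Gamma(\Theta_k)^2\le C(\rho^2/\tau+e)$ on $I$. It remains to prove
$$\Delta\Psi+c\rho^2/\tau\le Cq^\nu e. \tag{13}$$

Let $V=\nabla f_1(\Theta_s)$. On the ball of radius $\rho$ about $\Theta_s$, every $\nabla f_i$ is within $J+L_\Psi\rho$ of $V$. Thus $\Psi-\langle V,\cdot\rangle$ is $(J+L_\Psi\rho)$-Lipschitz there, and
$$\Theta_k-\Theta_s=-P(t_kV+R_k+M_k),\qquad\|R_k\|\le\tau(J+L_\Psi\rho).$$
For small $\bar\alpha$, this implies $\rho\le C(\tau(1+\|V\|)+\sqrt{\tau e})$.

*Large gradients.* If $\|V\|\ge1$, these bounds give
$$\Delta\Psi\le\langle V,\Theta_{s+q}-\Theta_s\rangle+(J+L_\Psi\rho)\rho\le-\frac{\tau\|V\|^2}{h_2}+C\big(\tau\|V\|+\tau^2\|V\|^2+\|V\|\sqrt{\tau e}+e\big).$$
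Hence there is a constant $V_0\ge1$ such that, for $\|V\|\ge V_0$ and small $\bar\alpha$,
$$\Delta\Psi\le-\frac{\tau\|V\|^2}{2h_2}+Ce .$$
Since $\rho^2/\tau\le C(\tau\|V\|^2+e)$, (13) follows.

*Small gradients.* Let $\|V\|<V_0$. Define
$$x_k=P^{-1/2}\Theta_k+P^{1/2}M''_k,\qquad F_k=\Psi(\Theta_k),\qquad\ell_i(x)=f_i(\Theta_s)+\langle\nabla f_i(\Theta_s),P^{1/2}x-\Theta_s\rangle .$$
Write $\bar G_k$ as a convex combination of the active gradients $\nabla f_i(\Theta_k)$, and let $g_k$ be the same combination of the $\nabla\ell_i$. Then $\|g_k-P^{1/2}\bar G_k\|\le C\rho$. Set
$$w_k=-P^{1/2}M'_k+\sum_{i=s}^{k-1}\alpha_i(g_i-P^{1/2}\bar G_i).$$
We use (10) to check the hypotheses of Lemma 6 with $\delta=C(e+\rho^2)$.

- The recursion in (i) follows from (1). For a piece active at $\Theta_k$, we have $|\ell_i(x_k)-F_k|\le L_\Psi\rho^2/2+C\|M_k''\|\le\delta$.
- We have $\|x_{k+1}-x_k\|\le C(\alpha(1+\rho)+\sqrt{\alpha e})$, which bounds the second term in (ii). It also gives $\|\Theta_{k+1}-\Theta_k\|\le\min(2\rho,C(e+\rho^2))$. Since $\Psi$ is $C(1+\rho)$-Lipschitz on the ball, $|F_{k+1}-F_k|\le C(e+\rho^2)$.
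- For (iii), $\|w_b-w_a\|^2\le Ce(t_b-t_a)+C\rho^2(t_b-t_a)^2$, and $t_b-t_a\le1$.

Let $k^*$ attain $\rho$. Then $\|x_{k^*}-x_s\|^2\ge h_1\rho^2/2-C\tau e$. Apply Lemma 6 on $[s,k^*]$ and on $[k^*,s+q]$, omitting an interval with no steps. Adding the results gives
$$\Delta\Psi+\frac{h_1\rho^2}{4\tau}\le Cq^\nu(e+\rho^2).$$
Because $q^\nu\le\bar\alpha^{\nu^2}/\tau$, the last term is absorbed on the left when $\bar\alpha$ is small. This proves (13). ∎

*Proof of Theorem 2.* By (2), $\alpha_k\to0$. Start at an index $k_0$ with $\alpha_{k_0}\le\bar\alpha$, and cut the iterations greedily into maximal windows. This partition is deterministic. We bound the right side of (11) according to the reason a window ends.

1. Suppose $q=\lfloor\alpha^{\nu-1}\rfloor$. Since $(1-\nu)(\gamma+\nu)\ge\gamma$, we have $\alpha q^{1-\gamma-\nu}\le C\tau\alpha^\gamma\le C\sum_{k\in I}\alpha_k^{1+\gamma}$.
2. Suppose the block ends. This happens once per block, and all step sizes in that block are at least $\alpha/2$. Hence $\alpha q^{1-\gamma-\nu}\le\alpha\mathcal T_s^{1-\gamma}\le2\sum_{k\in\text{block}}\alpha_k\mathcal T_k^{-\gamma}$.
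3. Suppose the next step size is below $\alpha/2$. Since $q\le1/\alpha$, we have $\alpha q^{1-\gamma-\nu}\le\alpha^\gamma$. These terms decrease geometrically.

Consequently,
$$\sum_{\text{windows}}\mathbb E[q^\nu e]\le C\Big(\alpha_{k_0}^\gamma+\sum_k\alpha_k(\alpha_k+1/\mathcal T_k)^\gamma\Big). \tag{14}$$
By (2), $\sum q^\nu e<\infty$ almost surely. We work on this event.

Index the windows by $j$, and let $\Gamma_j$ be the value of $\Gamma$ at the start of window $j$. Since $\Psi\ge\Psi^*$, (12) shows that $\Psi$ converges along the window starts and that
$$\sum_j\big(\rho_j^2/\tau_j+\tau_j\Gamma_j^2\big)<\infty .$$
As $\Gamma$ is $1$-Lipschitz,
$$|\Gamma_{j+1}^2-\Gamma_j^2|\le2\Gamma_j\rho_j+\rho_j^2\le\tau_j\Gamma_j^2+2\rho_j^2/\tau_j .$$
Thus $\Gamma_j$ converges. Its limit is zero because $\sum_j\tau_j=\infty$. Since $\rho_j\to0$, we obtain $\Gamma(\Theta_k)\to0$.

Finally, the definition of $\Gamma$ gives $\|\nabla f_1\|\le J+(1+L_\Psi)\Gamma$. Hence $\Psi$ is uniformly Lipschitz on the balls of radius $\rho_j$ about the window starts, and the whole sequence $\Psi(\Theta_k)$ converges. ∎

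## Appendix C. Proof of Theorem 3

Use the same partition with $k_0=0$, truncated at $\hat T$. The truncated window contributes at most $C\alpha_0^\gamma$ to (11). Thus (14) holds with its sum restricted to $k<\hat T$. Summing (12) over the windows and taking expectations proves the first bound.

For the stated constant step size, divide by $\sum_{k<\hat T}\alpha_k=\bar\alpha\hat T^{1/2}$. The right side becomes $O(\hat T^{-1/2}+\hat T^{-\gamma/2})$. ∎

## Appendix D. Proof of Theorem 4

Let $m=n=2$, and let $(u,v)^\top$ be the first column of $\Theta$. For $\mu\in(0,1/2]$, define
$$\psi_1=|u|+v,\qquad\psi_2=\mu|v|-v,\qquad\Psi=\tfrac12(|u|+\mu|v|).$$
Take $\mathcal D=\partial\Psi$ and $\operatorname{sgn}0=1$, and draw the batches uniformly and independently. The sample gradients have zero second columns. Their first columns are $(\operatorname{sgn}u,1)^\top$ and $(0,\mu\operatorname{sgn}v-1)^\top$. Assumption 1 holds with $K=4$ and bounded noise. Constants below depend on $\mathcal T$ but not on $\mu$.

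Let $(U_j,V_j)$ be the value of $(u,v)$ at the start of block $j$, and put $s=\operatorname{sgn}U_j$. On that block,
$$P^{-1}=\frac12\begin{pmatrix}2&s\\ s&\kappa\end{pmatrix},\qquad P=\frac2{2\kappa-1}\begin{pmatrix}\kappa&-s\\-s&2\end{pmatrix},\qquad\kappa=2+(1-\mu\operatorname{sgn}V_j)^2 .$$
Since $\kappa\in[9/4,17/4]$, a step with sample 2 decreases $su$ by at least $\alpha_k/8$. The same holds for sample 1 when $\operatorname{sgn}u_k=s$.

Let $a_j$ and $b_j$ be the first and last step sizes of the block. The path length in the block is at most $C_0a_j$. Define
$$X_j=-s(U_{j+1}-U_j),\qquad Y_j=2\max(-sU_{j+1},0),$$
so that $X_j-Y_j=|U_j|-|U_{j+1}|$.

Let $\mathcal E_j$ be the event that some step of the block starts with $\operatorname{sgn}u_k\ne s$.

- Outside $\mathcal E_j$, every step decreases $su$, so $X_j\ge b_j/8$.
- On $\mathcal E_j$, we have $X_j\ge-C_0a_j$. From the first such step onward, all remaining draws in the block are sample 2 with conditional probability at least $2^{-\mathcal T}$. In that case $Y_j\ge b_j/4$.

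With $A=2^{\mathcal T+2}(C_0+1)$, it follows that
$$\mathbb E[X_j+AY_j\mid\mathcal F_{j\mathcal T}]\ge b_j/8-C_0(a_j-b_j). \tag{15}$$
The same two cases show that $|U_{j+1}|\le\max(|U_j|,C_0a_j)$. Hence the partial sums of $X_j-Y_j$ are bounded.

By monotonicity, $\sum_j(a_j-b_j)<\infty$. Also $|X_j|+Y_j\le Ca_j$ and $\sum_ja_j^2<\infty$, so the martingale part of $\sum_j(X_j+AY_j)$ converges almost surely. Writing $t^{(l)}=\sum_{k<l\mathcal T}\alpha_k$, we conclude from (15) that, almost surely,
$$\sum_{j<l}X_j\ge c\,t^{(l)}-O(1),\qquad c=\frac1{8\mathcal T(1+A)} .$$

Let $G_k^v$ be the $v$-entry of $\mathbf G_k$. Multiply (1) by $P^{-1}$ and sum the second row over block $j$. This gives
$$\kappa\,(V_{j+1}-V_j)=X_j-2\sum_{k\in\text{block }j}\alpha_kG_k^v .$$
Here $|\kappa-3|\le3\mu$ and $|\mathbb E[G_k^v\mid\mathcal F_k]|\le\mu/2$. The martingale part of $\sum_k\alpha_kG_k^v$ converges almost surely. Therefore
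$$3V_l\ge(c-C\mu)\,t^{(l)}-O(1).$$

Choose $\mu<c/C$. Then $v_k\to+\infty$, so $\Psi(\Theta_k)\to\infty$. On $\{v>0\}$, every subgradient of $\Psi$ has $v$-entry $\mu/2$. Hence $\Gamma(\Theta_k)\ge\mu/2$ for all large $k$. ∎
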